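# A SHORT PROOF OF THE DECHEVSKY–MACGIBBON THEOREM ON FUNCTION ESTIMATION WITH POSITIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of a function with a known constant lower bound can be made to respect that bound, and to be smooth, by truncating it and then convolving it with an even, compactly supported, smooth probability density. Dechevsky and MacGibbon (1999) showed that this preserves the rate of the $L_p$-risk, $1\le p\le\infty$, in a range of bandwidths determined by the second modulus of smoothness of the target. We derive their theorem from one identity, valid sample by sample. The proof needs no additional hypothesis, covers the same bandwidths and gives a smaller constant.

**Résumé**

Dechevsky et MacGibbon (1999) ont montré que tronquer un estimateur à un minorant constant de la fonction estimée, puis le lisser par un noyau de probabilité pair à support compact, conserve la vitesse du risque $L_p$, $1\le p\le\infty$, si la fenêtre est assez petite. Nous déduisons leur théorème d'une seule identité, pour les mêmes fenêtres et avec une meilleure constante.

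**Mathematics Subject Classification:** Primary 62G07; Secondary 41A25, 46E30

**Key Words and Phrases:** positivity constraint, approximate identity, modulus of smoothness, minimax rate

## 1 Introduction

The aim of this note is to simplify the proof of the main theorem of [Dechevsky *et al.* (1999)], Theorem 1 in Section 2 of that paper, which is cited below as [DM]. An unknown density or regression function $f:\mathbb R^d\to\mathbb R$ satisfies $f\ge v$ for a known constant $v$. A rate-optimal estimator $\hat f$ is available, such as a wavelet estimator of [Delyon *et al.* (1996)] or the kernel estimator of [Lepski *et al.* (1997)], but it may fall below $v$ and need not be smooth. The remedy proposed in [DM] is the following.

**Definition 1.** *Let $\Phi$ be an even probability density on $\mathbb R^d$ that vanishes outside the unit ball, and put $\Phi_\varepsilon(x)=\varepsilon^{-d}\Phi(x/\varepsilon)$ for $\varepsilon>0$. The pos-$\varepsilon$ smooth of $\hat f$ is*

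$$\hat f_{+,\varepsilon}:=\Phi_\varepsilon*\hat f_+,\qquad\text{where }\hat f_+:=\max\{v,\hat f\}.\tag{1}$$

Being an average of values of $\hat f_+$, this estimator is at least $v$. If $\Phi\in C^k$ and $\hat f$ is locally integrable, it is also of class $C^k$. The theorem of [DM] bounds its risk. Later reports treat quadrature versions of (1) [Dechevsky *et al.* (2000)] and non-constant bounds [Dechevsky *et al.* (2001, 2009)]. We have seen only the abstracts of those reports, and the proof in [DM] is the only proof of the theorem known to us.

That proof passes from $f$ to $\hat f_{+,\varepsilon}$ through $\hat f$ and $\Phi_\varepsilon*\hat f$. It must therefore control the smoothness of the random function $\hat f$ and the size of the correction $\hat f_+-\hat f$. Neither quantity appears here. We write the error of $\hat f_{+,\varepsilon}$ as an average of functions, each a translate of $\hat f_+-f$ plus half a second difference of $f$. The hypotheses bound every one of these functions, and hence their average.

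The ingredients are classical. That truncation reduces the error is used in [DM]; see also Theorem 1 of [Chen *et al.* (2018)]. The use of an even kernel to produce second differences occurs in the proof of Lemma 0.5 of [DM]. Comparing a smoothed estimator with the smoothed target is the usual way of separating bias from random error in kernel estimation. The contribution of this note is to observe that, combined in this order, they make the rest of the original argument unnecessary.

Section 2 states the theorem and Section 3 gives two consequences of its proof. All proofs are in Section 4. Section 5 compares the two arguments, and Appendix 0 fixes the notation.

## 2 The general result on constrained estimation

**Theorem 1.** *Let $1\le p\le\infty$ and $0<\rho<\infty$, and put*

$$\rho_1=\max\{1,\rho\},\qquad c=3+2^{\rho/\rho_1}.$$

*Assume that*

*(i) $f\in L_p(\mathbb R^d)$ and $f\ge v$ a.e., where $v$ is a constant;*

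*(ii) $f\in W$ and $\|f\|_W\le L$, where $0<L<\infty$ and $W$ is a quasi-normed function space such that, for some $\delta_0>0$ and $\beta\in\Omega(\delta_0)$,*

$$\omega_2(g;\delta)_p\le\beta(\delta)\|g\|_W,\qquad g\in W,\quad 0<\delta\le\delta_0;\tag{2}$$

*(iii) the estimator $\hat f=\hat f_N$ satisfies $E\|f-\hat f\|_p^\rho\le K\alpha(1/N)$ for all $N>N_0$, where $K$ is a positive constant and $\alpha$ a positive function.*

*Define $\hat f_{+,\varepsilon}$ by (1), and let*

$$\varepsilon_N=\beta^{-1}\Big(\frac2L\,c^{\rho_1/\rho}K^{1/\rho}\alpha(1/N)^{1/\rho}\Big).\tag{3}$$

*Then, for all $N>N_0$ and all $\varepsilon\in(0,\varepsilon_N]$,*

$$E\|f-\hat f_{+,\varepsilon}\|_p^\rho\le(1+c)^{\rho_1}K\alpha(1/N).\tag{4}$$

**Remark 1.** Theorem 1 contains the theorem of [DM], where $p$ is written $p_1$. The kernels (specified in Appendix 0 there) and the bandwidth (3) are the same. The constant in [DM] is $(2c)^{\rho_1}$, which exceeds $(1+c)^{\rho_1}$. For $\rho\ge1$ the two constants are $10^\rho$ and $6^\rho$.

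**Remark 2.** The further assumptions of [DM] are not used. These are the completeness of $W$, its embedding in $L_p+\dot W_p^2$, the condition $\alpha\in\Omega(\delta_0)$, and $E\|\hat f\|_p^\rho<\infty$. The last follows from (i) and (iii) in any case when $N>N_0$.

## 3 Applications

Since the proof works sample by sample, the bandwidth may depend on the data. Moreover, a small enough bandwidth preserves the asymptotic constant as well as the rate. We state this for moduli of power type, which covers bounded subsets of the Besov spaces $B^s_{pq}$ with $0<s<2$.

**Corollary 1 (Data-dependent bandwidths).** *Let $p,\rho,\rho_1$ be as in Theorem 1, and let $s,L,a_N,\eta_N>0$. Assume that every $f$ in a class $\mathcal F$ satisfies (i) and*

$$\omega_2(f;\delta)_p\le L\delta^s\quad(0<\delta\le1),\qquad E\|f-\hat f\|_p^\rho\le a_N^\rho.$$

*Then, for every statistic $\hat\varepsilon$ with $0<\hat\varepsilon\le\min\{1,(2\eta_Na_N/L)^{1/s}\}$,*

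$$\sup_{f\in\mathcal F}E\|f-\hat f_{+,\hat\varepsilon}\|_p^\rho\le\big(1+\eta_N^{\rho/\rho_1}\big)^{\rho_1}a_N^\rho.$$

*If $\eta_N\to0$, the right-hand side is $(1+o(1))a_N^\rho$.*

The two-sided version mentioned in Section 5 of [DM] follows in the same way.

**Corollary 2 (Two-sided constraints).** *Assume in addition that $f\le w$ a.e. for a constant $w$, and replace $\hat f_+$ in (1) by $\min\{w,\max\{v,\hat f\}\}$. Then the resulting estimator takes values in $[v,w]$, and Theorem 1 and Corollary 1 hold for it with the same constants.*

## 4 Proofs

### 4.1 A preliminary fact

We use the fact that an average of functions of norm at most $M$ has norm at most $M$. Precisely, let $\mu$ be a probability measure, and let $G(x,h)$ be jointly measurable with $\|G(\cdot,h)\|_p\le M$ for $\mu$-a.e. $h$. Then

$$\Big\|\int|G(\cdot,h)|\,d\mu(h)\Big\|_p\le M.\tag{5}$$

This is a case of Minkowski's integral inequality and can be checked directly. For $p<\infty$, Jensen's inequality and Tonelli's theorem bound the $p$-th power of the left side by $\iint|G|^p\,dx\,d\mu\le M^p$. For $p=\infty$, Tonelli's theorem shows that, for a.e. $x$, we have $|G(x,h)|\le M$ for $\mu$-a.e. $h$.

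We take $d\mu(h)=\Phi_\varepsilon(h)\,dh$, which is concentrated on $\{|h|<\varepsilon\}$. The choice $G(x,h)=g(x\pm h)$, with $g\in L_p$, shows that the integrals below converge absolutely for a.e. $x$.

### 4.2 Proof of the main result

**Proof of Theorem 1.** Fix a sample for which $\hat f\in L_p$; by (i) and (iii), almost every sample qualifies. Put $u=\hat f_+-f$. At almost every point where truncation changes $\hat f$, we have $\hat f<\hat f_+=v\le f$. Hence $|u|\le|\hat f-f|$ a.e.

Since $\Phi_\varepsilon$ is even and has integral one,

$$\hat f_{+,\varepsilon}(x)-f(x)=\int\Big[u(x-h)+\frac{f(x+h)-2f(x)+f(x-h)}2\Big]\Phi_\varepsilon(h)\,dh.\tag{6}$$

As a function of $x$, the bracket has norm at most $\|f-\hat f\|_p+\frac12\|\Delta_h^2f\|_p$. So (5) gives

$$\|f-\hat f_{+,\varepsilon}\|_p\le\|f-\hat f\|_p+b,\qquad b:=\tfrac12\sup_{|h|<\varepsilon}\|\Delta_h^2f\|_p.\tag{7}$$

Raise (7) to the power $\rho/\rho_1\le1$, which is subadditive, and apply the triangle inequality for the norm $(E|\cdot|^{\rho_1})^{1/\rho_1}$:

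$$\big(E\|f-\hat f_{+,\varepsilon}\|_p^\rho\big)^{1/\rho_1}\le\big(E\|f-\hat f\|_p^\rho\big)^{1/\rho_1}+b^{\rho/\rho_1}.\tag{8}$$

Write $R=K\alpha(1/N)$. For $|h|<\varepsilon\le\varepsilon_N$, (2) and (3) give

$$\tfrac12\|\Delta_h^2f\|_p\le\tfrac L2\,\beta(|h|)\le c^{\rho_1/\rho}R^{1/\rho},$$

so $b^{\rho/\rho_1}\le cR^{1/\rho_1}$. By (iii), the right side of (8) is therefore at most $(1+c)R^{1/\rho_1}$, which is (4). □

### 4.3 Proofs of the corollaries

**Proof of Corollary 1.** Inequality (7) used only (i) and $\hat f\in L_p$. For each such sample it holds for every $\varepsilon>0$, and hence for $\hat\varepsilon$. There $b\le\frac12L\hat\varepsilon^{\,s}\le\eta_Na_N$. Replace $b$ by this deterministic bound and pass to (8) as before. □

**Proof of Corollary 2.** An average of values in $[v,w]$ lies in $[v,w]$. The only property of the truncation used above was $|u|\le|\hat f-f|$. This still holds, because the truncated value lies between $\hat f(x)$ and $f(x)$ whenever $f(x)\in[v,w]$. □

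## 5 Remarks

The proof in [DM] starts from

$$f-\hat f_{+,\varepsilon}=(f-\hat f)+(\hat f-\Phi_\varepsilon*\hat f)+\Phi_\varepsilon*(\hat f-\hat f_+).$$

The hypotheses do not directly control the second or the third term, so each is split again by reinserting $f$. This produces five terms and calls on five auxiliary lemmata. The risk hypothesis is used four times, with coefficients $1$, $2^{\rho/\rho_1}$, $1$ and $1$, whose sum is $c$.

In the present proof the risk hypothesis is used once, and expectations enter only in the last step. Lemmata 0.1 and 0.2 of [DM], which serve to estimate the modulus of smoothness of $\hat f$, have no counterpart. The work of Lemmata 0.3–0.5 (linearity, contractivity and approximation error of the smoothing) is done by one application of (5) to (6). The number $c$ plays no role in the argument: Theorem 1 holds with any $c>0$ used in both (3) and (4). Its value was kept only to reproduce the bandwidths of [DM].

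For $p=\infty$, neither of the coefficients $1$ and $\frac12$ in (7) can be lowered, whatever $\Phi$ and $\varepsilon$ are. To see this, take $v=0$, $f=B\,\mathbf 1_{\{|x|>t\}}$ and $\hat f=f+A$, with $A,B,t>0$. Then $\|f-\hat f\|_\infty=A$ and $b\le B$, while for $|x|<t$

$$\hat f_{+,\varepsilon}(x)-f(x)\ge A+B-B\int_{|h|\le2t}\Phi_\varepsilon(h)\,dh.$$

The right side tends to $A+B$ as $t\to0$, and the ratio $A/B$ is arbitrary.

## Appendix 0. Notation and conventions

The norm of $L_p=L_p(\mathbb R^d)$, with Lebesgue measure, is written $\|\cdot\|_p$.

The second difference and the second modulus of smoothness are

$$\Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h),\qquad\omega_2(g;\delta)_p=\sup_{|h|\le\delta}\|\Delta_h^2g\|_p.$$

The forward difference used in [DM] is a translate of this one and gives the same modulus.

The class $\Omega(\delta_0)$ consists of the strictly increasing functions $\beta:[0,\delta_0]\to[0,\infty)$ with $\beta(0)=\beta(0+)=0$. For $t>0$ we put

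$$\beta^{-1}(t)=\sup\{\delta\in[0,\delta_0]:\beta(\delta)\le t\}.$$

This is the ordinary inverse on the range of $\beta$, and it gives (3) a meaning outside that range as well. If $0\le\delta<\beta^{-1}(t)$, then $\delta<\delta_0$ and $\beta(\delta)\le t$.

The symbol $E$ denotes expectation under the joint law of the $N$ observations, which may be arbitrarily dependent. An estimator is a jointly measurable function of the observations and of $x\in\mathbb R^d$.

## References

[Chen *et al.* (2018)] X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak, Y. Luo. *Shape-enforcing operators for generic point and interval estimators of functions.* arXiv:1809.01038.

[Dechevsky *et al.* (1999)] = [DM] L. Dechevsky, B. MacGibbon. *Asymptotically minimax non-parametric function estimation with positivity constraints I.* Les Cahiers du GERAD, G-99-24, 1999.

[Dechevsky *et al.* (2000)] L. Dechevsky, B. MacGibbon, S. Penev. *Numerical methods for asymptotically minimax non-parametric function estimation with positivity constraints I.* Les Cahiers du GERAD, G-2000-33, 2000.

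[Dechevsky *et al.* (2001)] L. Dechevsky, B. MacGibbon. *Asymptotically minimax non-parametric function estimation with positivity constraints II.* Les Cahiers du GERAD, G-2001-34, 2001.

[Dechevsky *et al.* (2009)] L. Dechevsky, B. MacGibbon. *Asymptotically minimax non-parametric function estimation with positivity constraints: the general case of variable order constraints.* Les Cahiers du GERAD, G-2009-72, 2009.

[Delyon *et al.* (1996)] B. Delyon, A. Juditsky. *On minimax wavelet estimators.* Applied and Computational Harmonic Analysis, **3**, (1996), 215–228.

[Lepski *et al.* (1997)] O. V. Lepski, E. Mammen, V. G. Spokoiny. *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors.* Annals of Statistics, **25**, (1997), 929–947.
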